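# The Limits of Doubly Stochastic Clustering on Intersecting Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly stochastic clustering scales an affinity by $1/\eta$, projects it onto the doubly stochastic matrices in the $\ell_2$ metric, and applies spectral clustering. Ding, Lim, Vidal and Haeffele proved, in a continuous model with the inner product kernel, that a small $\eta$ gives an ideal affinity when the subspaces meet only at the origin. We determine how far this guarantee extends to intersecting subspaces.

We work in the same model, with subspaces of dimension at least two, none contained in another. We prove that $\eta$ can be tuned to bring the spectral embedding arbitrarily close to the ideal one, for all mixture weights, if and only if every intersecting pair with $d_p\ge d_q$ satisfies
$$\frac{d_p-\dim(\mathcal S_p\cap \mathcal S_q)}{d_p+1}>\frac{2}{d_{\min}+1},$$
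or attains equality with $d_p=d_{\min}$. Here $d_{\min}$ is the smallest dimension in the whole arrangement. The same threshold governs random samples as $\eta\to0$, provided the number of neighbours is superlogarithmic.

In the continuous model we also construct, for each $k\ge3$, an arrangement of $k$ subspaces of $\mathbb R^7$ on which the clustering accuracy is at most $2/k$ for every $\eta>0$. One of them is a plane orthogonal to all the others, and removing it makes the method consistent.

## 1. Introduction

The normalization of an affinity matrix can decide whether spectral clustering succeeds. Zass & Shashua (2006) proposed normalizing by $\ell_2$ projection onto the doubly stochastic matrices, and Lim et al. (2020) found this very effective for subspace clustering. The projection is sparse, and a single parameter $\eta$ controls the sparsity.

Ding et al. (2022) gave a theoretical explanation. For uniform data on a union of subspaces, their Theorems 3.5 and 3.8 give conditions under which the projected affinity has no false connections and connects each cluster. Their angle condition holds for small $\eta$ whenever the subspaces meet only at the origin. It fails for every $\eta$ once two subspaces intersect. Intersections are unavoidable in some of their experiments, which include subspaces of dimension 14 in $\mathbb R^{20}$.

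One might expect intersections to be harmless, since they have measure zero and spectral clustering tolerates a few false connections. This is largely true for the classical normalization. Bungert & Slepčev (2025) show that a normalized Laplacian with one vanishing bandwidth separates two intersecting manifolds, unless they have equal dimension and meet in codimension one. García Trillos et al. (2023) and Chen & Li (2026) separate intersecting manifolds using graphs with angle constraints. These results concern explicitly given weights, whereas doubly stochastic weights solve a global optimization problem.

That problem is quadratically regularized optimal transport (Lorenz et al., 2021; Nutz, 2024). For measures of a single dimension $m$, its solution has length scale $\eta^{1/(m+2)}$ (Wiesel & Xu, 2024; González-Sanz & Nutz, 2026), and Zhang et al. (2023) relate it to a Laplace-type operator on one manifold. A union of subspaces has several length scales, and they interact at the intersections.

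**Contributions.** Throughout, the data are uniform on subspaces of dimension at least two, none contained in another.

- We bound the dual solution at the natural scale of each subspace, including at the intersections (Theorem 2.3). This gives the exact order of the mass of false connections as $\eta\to0$ (Corollary 2.5).
- We characterize the arrangements whose spectral embedding is consistent for all mixture weights as $\eta\to0$ (Theorem 3.2). These first two results cover a class of kernels, in the continuous model and for samples with superlogarithmic degree.
- In the continuous model with the inner product kernel, we show that no other tuning of $\eta$ enlarges this class of arrangements (Theorem 3.4).
- In that model, we construct an arrangement on which every rounding of the embedding has accuracy at most $2/k$, at every $\eta$ (Theorem 3.7).

The failure occurs when a random walk takes longer to mix inside one cluster than to pass between two others. Nadler & Galun (2006) identified this general obstruction to spectral clustering. We determine when the doubly stochastic constraint produces it.

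## 2. Doubly Stochastic Projection on a Union of Subspaces

### 2.1. Problem Formulation

Fix $k\ge2$ subspaces $\mathcal S_l\subset\mathbb R^D$ of dimensions $d_l\ge2$, none contained in another, and fixed mixture weights $\pi_l>0$. We identify the unit vectors $x$ and $-x$. Thus we work in the projective space $\mathbb P$, with $\operatorname{dist}(x,y)=\arccos|\langle x,y\rangle|$ and balls $B(x,t)$.

Let $M_l\subset\mathbb P$ be the image of $\mathcal S_l$. It has dimension $m_l=d_l-1$ and uniform probability measure $\sigma_l$. The data distribution is $\mu=\sum_l\pi_l\mu_l$. In the *continuous model*, $\mu_l=\sigma_l$. In the *sampled model*, $\mu_l$ is the empirical measure of $\pi_ln$ independent points from $\sigma_l$.

The projected affinity is the unique solution $A$ of
$$\min_{A\ge0}\iint\Big(A-\frac K\eta\Big)^2d\mu\,d\mu\quad\text{s.t.}\quad\int A(\cdot,y)\,d\mu(y)=\int A(x,\cdot)\,d\mu(x)=1.\tag{1}$$
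In the two models, this is the problem DS-C or DS-D of Ding et al. (2022). We call the probability measure $A(x,y)\,d\mu(y)$ *row $x$*.

**Definition 2.1** (Admissible kernel). Fix $\Lambda\ge1$. A function on $\mathbb P$ is *$\Lambda$-semiconcave* if, along each unit-speed geodesic, it becomes concave after subtracting $\Lambda t^2/2$. A kernel is *admissible* if $K(x,y)=w(x)+w(y)-\kappa(x,y)$, where $w$ is continuous, $\kappa$ is symmetric,
$$\Lambda^{-1}\operatorname{dist}^2\le\kappa\le\Lambda\operatorname{dist}^2,$$
and each $\kappa(\cdot,y)$ is $\Lambda$-Lipschitz and $\Lambda$-semiconcave.

All kernels in (1) are assumed admissible. They may vary with $n$, with $\Lambda$ fixed. The inner product kernel $|\langle x,y\rangle|$ is admissible, with $\kappa=1-|\langle x,y\rangle|$. So is $|\langle Bx,By\rangle|$ when $B$ and $B^{-1}$ are bounded, with $\kappa=\frac12\min_\pm\|B(x\pm y)\|^2$. Up to scale, this is the form of the least squares regression affinity with its diagonal retained (Lu et al., 2012).

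**Metrics.** The mass of false connections is the feature detection error
$$\mathrm{FDE}=\sum_{p\ne q}\pi_p\pi_q\iint A\,d\mu_p\,d\mu_q.$$
Let $\lambda_1\le\lambda_2\le\cdots$ be the min-max values of the Laplacian $I-A$ on $L^2(\mu)$. Let $V$ be the span of its first $k$ eigenfunctions, with ties broken arbitrarily. Let $U$ be the span of the cluster indicators $\mathbf 1_{M_l}$. The *embedding error* is the operator norm distance between the orthogonal projections,
$$\operatorname{err}(\eta)=\|P_V-P_U\|.$$
An ideal affinity has $\operatorname{err}=0$. We call the embedding *consistent* if $\operatorname{err}\to0$.

**The Sparse Regime.** This means $\eta\to0$. In the sampled model we also require
$$n\,\eta^{(d_{\max}-1)/(d_{\max}+1)}/\log n\to\infty,$$
and conclusions hold almost surely. Define the length scales
$$r_l=(\eta/\pi_l)^{1/(d_l+1)},\qquad r_*=\min_lr_l,\qquad\text{so that}\quad\pi_lr_l^{m_l}=\eta/r_l^2.$$
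The sampling requirement says that balls of radius $r_l$ in $M_l$ contain superlogarithmically many points.

There is $C_0=C_0(D)$ such that, for each fixed $\varepsilon>0$, eventually
$$C_0^{-1}t^{m_l}\le\mu_l(B(x,t))\le C_0t^{m_l}\qquad(x\in M_l,\ \varepsilon r_l\le t\le1).\tag{2}$$
For samples, this follows from the Chernoff bound on nets at dyadic radii and the Borel–Cantelli lemma. We use no other probabilistic estimate.

Constants in $\lesssim$ and $\asymp$ may depend on the subspaces, on $\Lambda$, and on
$$\Gamma=\max\{\pi_p/\pi_q:d_q\le d_p\}.$$
They depend on the weights in other ways only where stated. The terms $o(1)$ and the meaning of "small $\eta$" may depend on all fixed parameters.

### 2.2. Optimality Analysis

The form of the solution is standard (Lorenz et al., 2021; Nutz, 2024). We need a dual solution defined at every point of $\mathbb P$.

**Proposition 2.2.** *There is a $\Lambda$-Lipschitz, $\Lambda$-semiconcave function $u$ on $\mathbb P$ such that $a(x,y)=u(x)+u(y)-\kappa(x,y)$ satisfies*
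$$\int[a(x,y)]_+\,d\mu(y)=\eta\qquad\text{for all }x\in\mathbb P.\tag{3}$$
*The solution of (1) is $A=[a]_+/\eta$. For the inner product kernel, $u$ is 1-Lipschitz.*

*Proof.* For continuous $v$, let $\mathcal Tv(x)$ be the unique $t$ with $\int[t+v(y)-\kappa(x,y)]_+d\mu(y)=\eta$. Equivalently,
$$\mathcal Tv(x)=\inf_{\mu(Y)>0}\frac{\eta+\int_Y(\kappa(x,y)-v(y))\,d\mu(y)}{\mu(Y)}.$$
Hence $\mathcal Tv$ inherits the Lipschitz and semiconcavity constants of $\kappa$. The map $\mathcal T$ is nonexpansive in the supremum norm, and $\mathcal T(v+t)=\mathcal Tv-t$.

Apply Schauder's theorem to $v\mapsto\mathcal Tv-\mathcal Tv(x_0)$ on the $\Lambda$-Lipschitz functions vanishing at a fixed point $x_0$. It gives $\mathcal Tv=v+t$ for some $v$ and some constant $t$. Then $u=v+t/2$ satisfies $\mathcal Tu=u$, which is (3). Together with $A=[a]_+/\eta$, these are the optimality conditions of (1), with dual variable $w-u$. □

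**Theorem 2.3** (One scale per subspace). *In the sparse regime, $|u|\lesssim r_l^2$ on all of $M_l$. The constant depends only on $D$, $k$ and $\Lambda$.*

The proof is in Appendix A.1. On an intersection, the theorem says that the smaller of the two scales prevails.

**Corollary 2.4** (Shape of the rows). *In the sparse regime the following hold, with constants independent of the angles between the subspaces.*

1. *If $x\in M_p$, $y\in M_q$ and $A(x,y)>0$, then $\operatorname{dist}(x,y)\lesssim\max(r_p,r_q)$.*
2. *If $d_q<d_p$, then $\int A(x,y)\,d\mu_p(y)=o(1)$ uniformly in $x\in M_q$.*
3. *There is a constant $\delta\in(0,\frac14]$ such that, for $x,x'\in M_l$ with $\operatorname{dist}(x,x')\le\delta r_l$,*
$$\sum_{q:\,d_q=d_l}\pi_q\int|A(x,y)-A(x',y)|\,d\mu_q(y)\le\tfrac1{10}.$$

*Proof.* Statement 1 follows from $\kappa(x,y)<u(x)+u(y)$.

For statement 2, suppose a $\Lambda$-semiconcave function $\phi$ attains its minimum over $M_l$ at $x_0$. Comparing $x'$ with its reflection through $x_0$ gives
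$$\phi(x')\le\phi(x_0)+\Lambda\operatorname{dist}(x_0,x')^2\qquad(x'\in M_l).\tag{4}$$
Apply this to $\kappa(\cdot,y)$ on $M_q$. By Theorem 2.3, $a(x',y)\ge a(x,y)-Cr_q^2$ for all $x'\in M_q\cap B(x_0,r_q)$. Equation (3) at $y$ then gives $[a(x,y)]_+\lesssim r_q^2$. By statement 1,
$$\int A(x,y)\,d\mu_p(y)\lesssim r_q^2r_p^{m_p}/\eta=r_q^2/(\pi_pr_p^2)=o(1).$$

For statement 3, only points $y$ within $Cr_l$ of $x$ contribute, and their mass is $\lesssim\eta/r_l^2$. Fix such a $y$, and consider the geodesic through $x$ and $x'$ up to distance $3r_l$ from $x$. There $a(\cdot,y)$ is $2\Lambda$-semiconcave and $|a(\cdot,y)|\lesssim r_l^2$. It is therefore $O(r_l)$-Lipschitz on the middle third. So the sum is $\lesssim\operatorname{dist}(x,x')/r_l$, and a small $\delta$ suffices. □

For an intersecting pair, ordered so that $d_p\ge d_q$, put
$$Z_{pq}=M_p\cap M_q,\quad c_{pq}=d_p-\dim(\mathcal S_p\cap\mathcal S_q),\quad\gamma_{pq}=\frac{c_{pq}}{d_p+1},\quad L_{pq}=r_p^{c_{pq}}=\Big(\frac\eta{\pi_p}\Big)^{\gamma_{pq}}.$$
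Set $L_{pq}=0$ for other pairs. By (2) and a covering argument, the tube
$$T_{pq}=\{x\in M_p:\operatorname{dist}(x,Z_{pq})\le\delta r_p\}$$
has $\mu_p(T_{pq})\asymp L_{pq}$. On $M_p$ we have $\operatorname{dist}(x,M_q)\gtrsim\operatorname{dist}(x,Z_{pq})$. Hence the points of $M_p$ connected to $M_q$ lie within $Cr_p$ of $Z_{pq}$, and have $\mu_p$-measure $\lesssim L_{pq}$.

Call $x\in M_l$ *captured* if row $x$ puts at most half its mass on the subspaces of dimension $d_l$. Write $N_l$ for the set of captured points. By Corollary 2.4(2), a captured row puts mass at least $\frac14$ on subspaces of lower dimension. Therefore
$$\mu_l(N_l)\lesssim\sum_{q:\,d_q<d_l}L_{lq}.\tag{5}$$
Conversely, let $d_q<d_p$. A row $z\in Z_{pq}$ puts mass $o(1)$ on the subspaces of dimension $d_p$, because $z\in M_q$. Corollary 2.4(3) then gives
$$T_{pq}\subset N_p\qquad(d_q<d_p).\tag{6}$$
So a lower-dimensional subspace captures a whole tube around the intersection, whatever the angle.

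**Corollary 2.5** (Mass of false connections). *Suppose some pair intersects, and let $\gamma=\min\gamma_{pq}$ over intersecting pairs. In the sparse regime $\mathrm{FDE}\asymp\eta^\gamma$, with constants that may depend on the weights.*

*Proof.* Rows have mass one, so each pair contributes $\lesssim L_{pq}$. If $d_q<d_p$, the matching lower bound follows from (6).

Let $d_p=d_q$ and $z\in Z_{pq}$. Row $z$ puts mass at most $\frac12$ on one of the two subspaces, say $M_p$. Every row in $M_p\cap B(z,\delta r_p)$ then has false mass at least $\frac25$. Summing over a maximal $Cr_p$-separated subset of $Z_{pq}$ gives false mass $\gtrsim L_{pq}$. □

## 3. Clustering Intersecting Subspaces

### 3.1. Analysis of the Spectral Embedding

The mass of false connections always tends to zero. It must, however, be compared with the cost of cutting through a subspace of the smallest dimension. That cost has order $r_*^2$, which scales as $\eta^\beta$ with
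$$\beta=\frac2{d_{\min}+1}.$$

**Definition 3.1.** An intersecting pair with $d_p\ge d_q$ is

- *separable* if $\gamma_{pq}>\beta$, or if $\gamma_{pq}=\beta$ and $d_p=d_{\min}$;
- *critical* if $\gamma_{pq}=\beta$ and $d_p>d_{\min}$;
- *obstructed* if $\gamma_{pq}<\beta$.

A separable pair with $\gamma_{pq}=\beta$ has $d_p=d_q$ and $c_{pq}=2$. A critical pair has $c_{pq}\ge3$.

**Theorem 3.2** (Sharp threshold). *Consider either model, with an admissible kernel, in the sparse regime.*

1. *If every intersecting pair is separable, then $\operatorname{err}\to0$ for all weights.*
2. *If some pair is obstructed, then $\liminf\operatorname{err}>0$ for all weights.*
3. *If some pair is critical, then $\liminf\operatorname{err}>0$ for some weights.*

The proof is in Appendices A.2 and A.3. The lower bounds need more than a count of false connections, because an eigenfunction can avoid them by changing its values near the intersection. This is what saves the separable pairs with $\gamma_{pq}=\beta$.

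The next lemma handles the values of $\eta$ that are not small. It is proved in Appendix A.4.

**Lemma 3.3.** *Consider the continuous model with the inner product kernel. For $J\ge1$ and $\eta_0>0$ there is $b>0$, depending only on $J,\eta_0,D$ and $\min_l\pi_l$, with the following property. For every $\eta\ge\eta_0$, the operator $\eta A$ has at least $J$ eigenvalues in $[b,\infty)$, and every eigenfunction $f$ for such an eigenvalue is $(2\|f\|_{L^1(\mu)}/b)$-Lipschitz.*

**Theorem 3.4** (Tuning does not move the threshold). *Consider the continuous model with the inner product kernel. In cases 2 and 3 of Theorem 3.2, with the same weights,*
$$\inf_{\eta>0}\operatorname{err}(\eta)>0.$$
*Consequently, $\inf_{\eta>0}\operatorname{err}(\eta)=0$ for all weights if and only if every intersecting pair is separable.*

*Proof.* Theorem 3.2 bounds the error below on some interval $(0,\eta_0]$. For $\eta\ge\eta_0$, Lemma 3.3 shows that $P_V\mathbf 1_{M_p}$ is $(2\sqrt k/b)$-Lipschitz. If $M_p$ meets another $M_q$, the indicator $\mathbf 1_{M_p}$ has positive $L^2(\mu)$ distance from the set of all such functions. □

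*Remark 3.5.* Suppose the subspaces are in general position, with $d_1\ge d_2\ge\cdots$ and $d_1+d_2>D$. Then $\gamma=(D-d_2)/(d_1+1)$. Subspaces of dimension 14 in $\mathbb R^{20}$ have $\gamma=2/5>2/15=\beta$, so their embedding is consistent. It remains consistent after adding a generic subspace of dimension 5. It becomes inconsistent after adding one of dimension 3, although that subspace meets the others only at the origin.

*Remark 3.6.* For non-intersecting subspaces, low dimensions make the condition of Ding et al. (2022) easier to satisfy. With intersections, raising a dimension can help. A plane and a hyperplane in general position in $\mathbb R^D$ have $\gamma=(D-2)/D$ and $\beta=2/3$. The pair is obstructed for $3\le D\le5$, critical for $D=6$, and separable for $D\ge7$.

### 3.2. Example: One Orthogonal Plane

The lower bounds above concern the embedding. The next example shows that almost all information about the labels can be lost.

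Write $\mathbb R^7=\mathbb R\oplus\mathbb C\oplus\mathbb C\oplus\mathbb R^2$. For $k\ge3$ and $\theta>0$, let
$$\mathcal S_0=\{(0,0,0,v):v\in\mathbb R^2\},\qquad\mathcal S_j=\{(t,z,\theta e^{2\pi ij/(k-1)}z,0):t\in\mathbb R,\ z\in\mathbb C\}\tag{7}$$
for $1\le j\le k-1$. These are $k-1$ three-dimensional subspaces, any two meeting in the same line, and a plane orthogonal to all of them. Give them equal weights.

**Theorem 3.7** (Failure for every $\eta$). *For all $J\ge k\ge3$ there is $\theta_0>0$ such that, for $0<\theta<\theta_0$, the following hold for (7) in the continuous model.*

1. *With the inner product kernel and any $\eta>0$, the embedding by the first $J$ eigenfunctions has the same distribution on each of $\mathcal S_1,\dots,\mathcal S_{k-1}$. Every rule that labels points from this embedding has accuracy at most $2/k$.*
2. *If $\mathcal S_0$ is removed, the embedding of the remaining $k-1$ subspaces is consistent as $\eta\to0$.*
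3. *On all $k$ subspaces, the Normalized Cut embedding of the affinity $\mathbf 1\{\operatorname{dist}\le h\}$ is consistent as $h\to0$.*

The proof is in Appendix A.5. For small $\eta$, the plane has no false connections at all. But oscillations along it have energy of order $\eta^{2/3}$, while separating the other subspaces costs at least of order $\eta^{1/2}/\log(1/\eta)$. The oscillations therefore fill the embedding.

## 4. Conclusion

We characterized the non-nested arrangements, of dimensions at least two, on which doubly stochastic projection yields a consistent embedding for all weights. The criterion depends only on the dimensions of the subspaces and of their pairwise intersections. In the continuous model with the inner product kernel, no tuning of $\eta$ improves it.

Our statements about all $\eta$ are limited to that model. For critical pairs, we do not determine the exact set of weights that fail. We also do not treat noise, or kernels whose own bandwidth shrinks with $\eta$.

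## A. Additional Proofs

### A.1. Proof of Theorem 2.3

Assume $\eta\le1$. Equation (3) gives $\max u>0$ and $2\min u\le\eta+\max\kappa$. Since $u$ is Lipschitz, $|u|\lesssim1$. Write $\bar u_q=\max_{M_q}u$.

**Claim.** *Let $h>0$, and suppose $\bar u_q\lesssim\max(h,r_q^2)$ for every $q$. If $Q\subset B(x,\sqrt h)$ and $u\le-h$ on $Q$, then $\mu(Q)\lesssim\eta/h$.*

Let $W$ be the set of points connected to $Q$. Double stochasticity gives $\mu(Q)\le\mu(W)$. A point $y\in W\cap M_q$ has $h\le u(y)\le\bar u_q$ and $\operatorname{dist}(x,y)\lesssim\sqrt{\bar u_q}$.

If $h<r_q^2$, then $\mu(W\cap M_q)\lesssim\pi_qr_q^{m_q}=\eta/r_q^2\le\eta/h$.

If $h\ge r_q^2$, then $W\cap M_q$ is covered by $O(1)$ balls of diameter $\sqrt{h/\Lambda}$. Any two points of $W$ in one such ball have $a\ge h$. By (3), the part of $W$ in that ball has mass at most $\eta/h$. This proves the claim.

**Upper bound.** Order the subspaces so that $\bar u_1\ge\bar u_2\ge\cdots$. Assume inductively that $\bar u_q\lesssim r_q^2$ for $q<l$. Let $x$ maximize $u$ on $M_l$, and write $u(x)=2h$. We may assume $h\ge r_l^2$. The hypothesis of the claim holds, since $\bar u_q\le2h$ for $q\ge l$.

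Let $B=M_l\cap B(x,\varepsilon\sqrt h)$. Choose the constant $\varepsilon\le1$ so that the radius is at most 1 and $\kappa(x,\cdot)\le h/2$ on $B$. Points $y\in B$ with $u(y)>-h$ have $a(x,y)\ge h/2$, so their mass is at most $2\eta/h$. The remaining points have mass $\lesssim\eta/h$ by the claim. By (2),
$$\pi_lh^{m_l/2}\lesssim\mu(B)\lesssim\eta/h.$$
Hence $h\lesssim r_l^2$.

**Lower bound.** The hypothesis of the claim now holds for every $h$. Let $x$ minimize $u$ on $M_l$, and suppose $u(x)=-2h$ with $h\ge r_l^2$. By (4), $u\le-h$ on $M_l\cap B(x,\varepsilon\sqrt h)$ for a small constant $\varepsilon$. The claim again gives $\pi_lh^{m_l/2}\lesssim\eta/h$, so $h\lesssim r_l^2$. □

### A.2. Energy Estimates

Write $\|\cdot\|_l$ for the norm of $L^2(\mu_l)$ and $\|\cdot\|$ for that of $L^2(\mu)$. Put
$$e_f(x)=\int A(x,y)(f(x)-f(y))^2d\mu(y),\qquad\mathcal E(f)=\langle f,(I-A)f\rangle=\tfrac12\int e_f\,d\mu.$$
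Say that $G\ge0$ *controls* $f$ on $M_l$ if $|f(x)-f(x')|\le G(x)+G(x')$ for $\mu_l$-almost all $x,x'$ within distance $\delta r_l$. This is a single-scale analogue of the pointwise gradients of Hajłasz (1996).

For $d_q<d_p$, define a measure on $M_q$ that records where the rows of $M_p$ land:
$$d\nu_{pq}(y)=\pi_q\Big(\int A(x,y)\,d\mu_p(x)\Big)d\mu_q(y).$$

**Lemma A.1.** *For small $\eta$ and $f\in L^2(\mu)$, the following hold.*

1. *$G_l=2\sqrt{e_f}+|f|\mathbf 1_{N_l}$ controls $f$ on $M_l$.*
2. *$\displaystyle\int_{N_l}f^2d\mu_l\le8\int e_f\,d\mu_l+8\sum_{q:\,d_q<d_l}\int f^2d\nu_{lq}$.*
3. *Suppose $d_p=d_q$ and the pair intersects. There is a random pair $(x,x')$ whose marginals have densities $\lesssim\mathbf 1_{T_{pq}}/L_{pq}$ and $\lesssim\mathbf 1_{T_{qp}}/L_{pq}$ with respect to $\mu_p$ and $\mu_q$, such that*
$$|f(x)-f(x')|\le2\sqrt{e_f(x)}+2\sqrt{e_f(x')}\tag{8}$$
*whenever $x\notin N_p$.*

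*Proof.* If the minimum of rows $x$ and $x'$ has mass at least $\frac14$, then (8) follows from the triangle inequality in $L^2$ of that minimum.

For statement 1, Corollary 2.4(3) gives this overlap unless both points are captured. If both are, use $|f(x)-f(x')|\le|f(x)|+|f(x')|$.

For statement 2, integrate $f(x)^2\le2(f(x)-f(y))^2+2f(y)^2$ over the part of row $x$ on lower-dimensional subspaces. That part has mass at least $\frac14$. Then integrate over $x\in N_l$.

For statement 3, draw $z$ uniformly from $Z_{pq}$. Draw $x$ and $x'$ from $\mu_p$ and $\mu_q$, conditioned on $B(z,\delta r_p)$ and $B(z,\delta r_q)$ respectively. The density bounds follow from (2). Comparing both rows with row $z$ shows that they overlap in mass at least $\frac12-\frac2{10}$ when $x\notin N_p$. □

The next lemma adapts classical Poincaré and trace arguments (see Maz'ya, 2011) to these measures.

**Lemma A.2.** *Fix $\rho\in(0,\frac14]$ and let $\eta$ be small. Suppose $G$ controls $f$ on $M_l$, and write $r=r_l$, $m=m_l$. The following hold with constants independent of $\rho$.*

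1. *$\|f-\int f\,d\mu_l\|_l\lesssim\|G\|_l/r$.*
2. *Let $T$ be the $\delta r$-neighbourhood in $M_l$ of a projective subspace $Z$ of codimension $c\ge1$. If $G=G'+G''$ with $G',G''\ge0$, then*
$$r^{-c}\int_T|f|\,d\mu_l\lesssim\rho^{-c}\|f\|_l+\omega\|G'\|_l+r^{-c}\int G''d\mu_l,$$
*where*
$$\omega^2=\begin{cases}\rho/r^2,&c=1,\\ \log(1/r)/r^2,&c=2,\\ r^{-c},&c\ge3.\end{cases}$$
3. *If $d_l<d_p$ and $L=L_{pl}$, then*
$$\int f^2d\nu_{pl}\lesssim L\rho^{-m}\|f\|_l^2+(1+L\rho/r^2)\|G\|_l^2.$$

*The constants in statements 1 and 2 do not depend on the angles between the subspaces.*

Note that $r^{-c}\le\omega^2$ in each case, once $r\le\rho$.

*Proof.* **Smoothing.** Let $t_0=\delta r/4$ and $\psi(x,y)=[t_0-\operatorname{dist}(x,y)]_+$. For $x\in M_l$, define
$$F(x)=\frac{\int\psi(x,y)f(y)\,d\mu_l(y)}{\int\psi(x,y)\,d\mu_l(y)},\qquad\bar G(x)=r^{-m}\int_{B(x,2t_0)}G\,d\mu_l.$$
The denominator is $\asymp r^{m+1}$. For $y\in B(x,2t_0)$, the control property gives $|f(y)-F(x)|\lesssim G(y)+\bar G(x)$. Also
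$$F(x')-F(x)=\frac{\int(\psi(x',y)-\psi(x,y))(f(y)-F(x))\,d\mu_l(y)}{\int\psi(x',y)\,d\mu_l(y)}.$$
Let a subscript $t$ denote the $\sigma_l$-average over a ball of radius $t$. The last two facts show that $F$ is Lipschitz and
$$|\nabla F|\lesssim\bar G/r,\qquad|f-F_{t_0}|\lesssim G+(\bar G)_{t_0}.\tag{9}$$
By (2) and Fubini's theorem, for $s=1,2$, the maps $f\mapsto F$ and $G\mapsto\bar G$ are bounded from $L^s(\mu_l)$ to $L^s(\sigma_l)$. Averaging at radius $t_0$ is bounded in the reverse direction.

**Statement 1** follows from (9) and the Poincaré inequality on $M_l$.

**Statement 2.** By (9) and Cauchy–Schwarz,
$$\int_T|f|\,d\mu_l\lesssim\int_{\operatorname{dist}(\cdot,Z)\le r}|F|\,d\sigma_l+r^{c/2}\|G'\|_l+\int G''d\mu_l.$$
Use polar coordinates about $Z$, with $s=\operatorname{dist}(\cdot,Z)$. The radial density is $\asymp s^{c-1}$ for $s\le\rho$. On each normal ray, for $t\le r$ and $t'\in[\rho/2,\rho]$,
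$$|F(t)|\le|F(t')|+\int_t^\rho|\nabla F|\,ds.$$
Average over $t$ with weight $t^{c-1}$, over $t'$, and over the rays. This gives
$$r^{-c}\int_{s\le r}|F|\,d\sigma_l\lesssim\rho^{-c}\int|F|\,d\sigma_l+\int_{s\le\rho}|\nabla F|\max(s,r)^{1-c}d\sigma_l.$$
On $\{s\le\rho\}$, the function $r^{-1}\max(s,r)^{1-c}$ has $L^2(\sigma_l)$ norm $\lesssim\omega$ and supremum $r^{-c}$. Insert (9), and use the first bound for $G'$ and the second for $G''$.

**Statement 3.** If the pair does not intersect, then $\nu_{pl}=0$. Otherwise write $\nu=\nu_{pl}$ and $j=\dim Z_{pl}$. Since the subspaces are not nested, $j\le m-1$.

Corollary 2.4(2) gives $\nu\le\mu_l$. The rows of $M_p$ that reach $B(y,t)\cap M_l$ start within $Cr_p$ of both that ball and $Z_{pl}$. Hence
$$\nu(B(y,t))\lesssim L\max(t,r_p)^j,\qquad\nu(M_l)\lesssim L.$$
The Poincaré inequality on balls gives $|F_t(y)-F_{2t}(y)|^2\lesssim t^{2-m}\int_{B(y,2t)}|\nabla F|^2d\sigma_l$. Integrating in $y$ and using (9),
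$$\|F_t-F_{2t}\|_{L^2(\nu)}^2\lesssim\Theta(t)\,\|G\|_l^2/r^2,\qquad\Theta(t)=Lt^{2-m}\max(t,r_p)^j.$$

Let $\xi=r_p^{m_p}/r^m=\pi_lr^2/(\pi_pr_p^2)$, which decays as a positive power of $\eta$. For $t\ge t_0$ we have $\Theta(t)\lesssim Lt+\xi r^2$, as follows.

- If $m=1$, then $j=0$ and $\Theta(t)=Lt$.
- If $m\ge2$, then $\Theta$ is nonincreasing on $[t_0,r_p]$ and $\Theta(t_0)\asymp\xi r^2$. For $t\ge r_p$, it equals $Lt$ when $j=m-1$, and is nonincreasing otherwise.

Sum over dyadic radii from $t_0$ to some $t_1\in(\rho/2,\rho]$. We obtain
$$\|F_{t_0}-F_{t_1}\|_{L^2(\nu)}\lesssim\big(\sqrt{L\rho}/r+\sqrt\xi\log(1/r)\big)\|G\|_l,$$
and $\sqrt\xi\log(1/r)=o(1)$. Finally, $|F_{t_1}|^2\lesssim\rho^{-m}\|f\|_l^2$, and $\|f-F_{t_0}\|_{L^2(\nu)}\lesssim\|G\|_l$ because $\nu\le\mu_l$. □

**Lemma A.3.** *For fixed $J$ and small $\eta$, we have $\lambda_J\lesssim r_*^2$, with a constant depending also on $J$.*

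*Proof.* Choose $l$ with $r_l=r_*$. The other subspaces meet $M_l$ in proper projective subspaces. Fix $J$ smooth bump functions on $M_l$ with disjoint supports away from these intersections. For small $\eta$, all connections from the supports stay in $M_l$ and have length $\lesssim r_*$. Each bump has energy $\lesssim\pi_lr_*^2$ and squared norm $\gtrsim\pi_l$. Apply the min-max principle to their span. □

### A.3. Proof of Theorem 3.2

**Statement 1.** Here constants may depend on the weights. Every pair of unequal dimensions has $L_{pq}=o(r_*^2)$. Lemmas A.1(2) and A.2(3), with $\rho=\frac14$, give
$$\|G_l\|_l^2\lesssim\mathcal E(f)+o(r_*^2)\|f\|^2+\sum_{q:\,d_q<d_l}\|G_q\|_q^2.$$
By induction on the dimension, $\|G_l\|_l^2\lesssim\mathcal E(f)+o(r_*^2)\|f\|^2$ for every $l$. If $f\perp U$, Lemma A.2(1) yields $\|f\|^2\lesssim r_*^{-2}\mathcal E(f)+o(1)\|f\|^2$. Hence
$$\lambda_{k+1}\gtrsim r_*^2.\tag{10}$$

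Fix $p$ and $\varepsilon>0$. Let $Y$ be the union of the intersections of $M_p$ that belong to pairs with exponent exactly $\beta$. If $Y$ is nonempty, then $d_p=d_{\min}$ and $Y$ has codimension two.

There is a smooth $\chi:M_p\to[0,1]$, vanishing near $Y$, with
$$\int\big(|\nabla\chi|^2+(1-\chi)^2\big)d\sigma_p\le\varepsilon.$$
Indeed, the standard cutoff that is logarithmic in the distance between radii $t^2$ and $t$ has Dirichlet energy $O(1/\log(1/t))$, and it can be mollified. Take $\chi=1$ if $Y$ is empty. Extend $\chi$ by zero to the other subspaces.

For small $\eta$, false connections of pairs with exponent $\beta$ contribute nothing to $\mathcal E(\chi)$. Those of the other pairs contribute $O(L_{pq})=o(r_*^2)$. By Corollary 2.4(1) and (2), connections within $M_p$ contribute $\lesssim(\varepsilon+o(1))r_*^2$. So (10) gives
$$\|\chi-P_V\chi\|^2\le\mathcal E(\chi)/\lambda_{k+1}\lesssim\varepsilon+o(1).$$
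Also $\|\chi-\mathbf 1_{M_p}\|^2\lesssim\varepsilon+o(1)$. Since $\varepsilon$ is arbitrary, each indicator has distance $o(1)$ from $V$. As $\dim U=\dim V$, it follows that $\operatorname{err}\to0$.

**Statements 2 and 3.** We treat these together, with a small fixed $\rho>0$.

For statement 2, call the obstructed pairs *bad*, and allow constants to depend on the weights.

For statement 3, we may assume that no pair is obstructed. Call the critical pairs *bad*. Give each subspace with $d_l>d_{\min}$ a small rational weight $\tau\le1/k$, and divide the remaining weight equally among the others. Then $\Gamma=1$, so constants do not depend on $\tau$. Put $\rho=\tau^\beta$.

In both settings $\rho$ can be made arbitrarily small without changing the constants, and
$$L_{pq}\lesssim r_*^2\quad\text{if }d_q<d_p\text{ and the pair is not bad},\tag{11}$$
$$r_*^2/L_{pq}\le r_*^2\omega^2\lesssim\rho+o(1)\quad\text{if the pair is bad}.\tag{12}$$
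Here $\omega$ is evaluated at $r=r_p$ and $c=c_{pq}$.

To check (11), note that $\gamma_{pq}\ge\beta$ in the first setting and $\gamma_{pq}>\beta$ in the second. To check (12) for an obstructed pair, note that $r_*^2\omega^2\le\rho$ if $c=1$, and $r_*^2\omega^2\to0$ if $c\ge2$. A critical pair has $c\ge3$, so $r_*^2\omega^2=r_*^2/L_{pq}\asymp\tau^\beta$.

Suppose $\operatorname{err}\to0$ along a subsequence. For an index $p$ chosen below, let $f$ be $P_V\mathbf 1_{M_p}$ truncated to $[0,1]$. Truncation does not increase energy, so $\mathcal E(f)\le\lambda_k\pi_p$. Lemma A.3 gives
$$\|f-\mathbf 1_{M_p}\|=o(1),\qquad\int e_f\,d\mu_l\lesssim r_*^2\quad(d_l\le d_p).\tag{13}$$

*Case 1: every bad pair has equal dimensions.* Choose a bad pair $(p,q)$ and put $L=L_{pq}$. By (5) and (11), $\mu_l(N_l)\lesssim r_*^2$ for all $l$. Hence $\|G_p\|_p+\|G_q\|_q\lesssim r_*$.

Take the random pair $(x,x')$ of Lemma A.1(3). Apply Lemma A.2(2), with $G''=0$, to $1-f$ on $M_p$ and to $f$ on $M_q$. This gives
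$$\mathbb E(1-f(x))+\mathbb Ef(x')\lesssim o(1)+\omega r_*.$$
By (8), the density bounds and Cauchy–Schwarz,
$$\mathbb E|f(x)-f(x')|\lesssim r_*/\sqrt L+r_*^2/L.$$
The second term accounts for the event $x\in N_p$. The three expectations sum to at least 1. By (12), $1\lesssim\sqrt\rho+o(1)$, which is false for small $\rho$.

*Case 2: some bad pair has unequal dimensions.* Choose such a pair with the larger dimension $d_p$ minimal. For this $p$, choose $q$ to minimize $c_{pq}$ among the lower-dimensional subspaces meeting $M_p$. The pair $(p,q)$ is bad. Put $L=L_{pq}$. Then $L_{pl}\le L$ whenever $d_l<d_p$, and so $\mu_p(N_p)\lesssim L$.

Let $d_l<d_p$. The minimality of $d_p$, with (5), (11) and (13), gives $\|G_l\|_l^2\lesssim r_*^2$. Also $\|f\|_l=o(1)$. By Lemma A.2(3),
$$\int f^2d\nu_{pl}\lesssim o(L)+r_*^2+\rho L.$$
Lemma A.1(2) and (12) now give $\int_{N_p}f^2d\mu_p\lesssim(\rho+o(1))L$. By Cauchy–Schwarz,
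$$L^{-1}\int_{N_p}f\,d\mu_p\lesssim\sqrt\rho+o(1).\tag{14}$$
Apply Lemma A.2(2) to $1-f$, with $G'=2\sqrt{e_f}$ and $G''=f\mathbf 1_{N_p}$. Using (12)–(14),
$$L^{-1}\int_{T_{pq}}(1-f)\,d\mu_p\lesssim\sqrt\rho+o(1).\tag{15}$$
By (6), $T_{pq}\subset N_p$. Adding (14) and (15) therefore gives
$$1\lesssim\mu_p(T_{pq})/L\lesssim\sqrt\rho+o(1),$$
which is again false for small $\rho$. □

### A.4. Proof of Lemma 3.3

Let $M$ be a projective subspace of positive dimension, with its uniform measure. Let $u$ be any 1-Lipschitz function on $M$ with $\max u>0$. Put $a(x,y)=u(x)+u(y)-1+|\langle x,y\rangle|$ and $H=[a]_+$.

**$H$ has infinitely many positive eigenvalues.** Suppose not. Then $H=H^+-H^-$, where both kernels are continuous and positive semidefinite, and $H^+$ is a finite sum of products of Lipschitz eigenfunctions.

Write $\Delta H(x,x')=H(x,x)+H(x',x')-2H(x,x')$. Since $H(x,x')\le[u(x)]_++[u(x')]_+$ and $H(x,x)=2[u(x)]_+$, we have $\Delta H\ge0$. Hence $\Delta H^-\le\Delta H^+=O(\operatorname{dist}^2)$. Cauchy–Schwarz for $H^+$ and $H^-$ gives
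$$|H(x,y)-H(x',y)-H(x,y')+H(x',y')|\le C\operatorname{dist}(x,x')\operatorname{dist}(y,y').\tag{16}$$

Parametrize a projective line in $M$ by its angle, so that $u(0)>0$ and $u$ is differentiable at 0 along the line. On this line, $a(s,t)=u(s)+u(t)-1+|\cos(s-t)|$. Both one-sided derivatives of $s\mapsto H(s,t)$ at $s=0$ exist for every $t$. By (16), they are continuous in $t$.

Let $(t_1,t_2)$ be the maximal subinterval of $(-\pi/2,\pi/2)$ containing 0 on which $a(0,t)>0$. On it, both derivatives equal $u'(0)+\sin t$. By continuity, $H(\cdot,t_i)$ is differentiable at 0, with derivative $u'(0)+\sin t_i$.

If $|t_i|=\pi/2$, then $a(0,t_i)\ge0$ gives
$$H(s,t_i)+H(-s,t_i)-2H(0,t_i)\ge a(s,t_i)+a(-s,t_i)-2a(0,t_i)=2|s|+o(s).$$
This contradicts differentiability. So $|t_i|<\pi/2$ and $H(0,t_i)=0$. Since $H\ge0$, the derivative vanishes for $i=1,2$. Thus $\sin t_1=\sin t_2$, a contradiction.

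**Uniformity.** The 1-Lipschitz functions with $\eta_0/2\le\max u\le3$ form a compact set. The $J$-th largest eigenvalue of $H$ is positive and continuous on this set, so it is bounded below there.

If $\max u\ge3$, then $a>0$ everywhere. In that case $H$ differs by rank at most two from the kernel $|\langle x,y\rangle|$, which corresponds to $u\equiv\frac12$. The $J$-th eigenvalue of $H$ is then at least the $(J+2)$-th eigenvalue of that kernel, which is positive.

**Conclusion.** Now let $u$ be the function of Proposition 2.2. By (3), $\max_{M_l}u\ge\eta/2\ge\eta_0/2$ for some $l$. The compression of $\eta A$ to functions supported on $M_l$ has eigenvalues $\pi_l$ times those of $H$. The min-max principle gives the required $b$.

Finally, $\eta A(x,y)$ is 2-Lipschitz in $x$. The eigenvalue equation then gives the Lipschitz bound. □

### A.5. Proof of Theorem 3.7

**Statement 1.** Let $R$ multiply the third summand of $\mathbb R^7$ by $e^{2\pi i/(k-1)}$. This isometry fixes $M_0$ pointwise and cyclically permutes $M_1,\dots,M_{k-1}$. Each power of $R$ moves points of these subspaces by at most $2\theta$. By uniqueness in (1), the operator $A$ commutes with $R$.

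We show that every eigenfunction of $I-A$ with eigenvalue at most $\lambda_J$ is $R$-invariant. After subtracting its average over the powers of $R$, it suffices to show that such an eigenfunction $f$ vanishes if
$$\sum_{j=1}^{k-1}f\circ R^j=0.\tag{17}$$

*Small $\eta$.* In the continuous model, (2) holds at all radii up to 1. The plane $M_0$ is at distance $\pi/2$ from the other subspaces. So for small $\eta$ it is not connected to them, and no point is captured. The estimates used below do not involve the angles among $M_1,\dots,M_{k-1}$. Their constants and their range of $\eta$ are therefore independent of $\theta$.

Put $r=(k\eta)^{1/4}$ and $\omega^2=\log(1/r)/r^2$. By (17), $f=0$ on $M_0$, and the means $f_j=\int f\,d\mu_j$ sum to zero. Lemmas A.1(1) and A.2(1) give $\|f-f_j\|_j\lesssim\sqrt{\mathcal E(f)}/r$.

For distinct $p,q\ge1$, take the random pair of Lemma A.1(3). Lemma A.2(2), with $c=2$ and $\rho=\frac14$, and (8) give
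$$|f_p-f_q|\le\mathbb E|f(x)-f_p|+\mathbb E|f(x)-f(x')|+\mathbb E|f(x')-f_q|\lesssim\omega\sqrt{\mathcal E(f)}.$$
Hence $\|f\|^2\lesssim\omega^2\mathcal E(f)$. If $f\ne0$, its eigenvalue is $\gtrsim\eta^{1/2}/\log(1/\eta)$.

On the other hand, Lemma A.3 with bumps on $M_0$ gives $\lambda_J\lesssim\eta^{2/3}$. So $f=0$ for all $\eta\le\eta_0$, where $\eta_0$ depends only on $J$ and $k$.

*The remaining $\eta$.* Take $b$ from Lemma 3.3 for this $\eta_0$. It does not depend on $\theta$. For $\eta\ge\eta_0$, equation (17) gives
$$\|f\|_{L^\infty(\mu)}\le\max_j\|f-f\circ R^j\|_{L^\infty(\mu)}\le\frac{4\theta}b\|f\|_{L^\infty(\mu)}.$$
So $f=0$ whenever $\theta<\theta_0=b/4$.

The embedding is thus $R$-invariant, and has the same law on each of $M_1,\dots,M_{k-1}$. For any labelling rule and any matching of labels to subspaces, the probabilities of a correct label on these $k-1$ subspaces sum to at most one. Together they contribute at most $1/k$ to the accuracy. The plane contributes at most another $1/k$.

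**Statement 2.** Without the plane, every pair has $d_p=d_q=d_{\min}=3$ and $c_{pq}=2$. Theorem 3.2(1) applies.

**Statement 3.** This is the phenomenon established for two manifolds by Bungert & Slepčev (2025). We give the short argument for our arrangement. The Normalized Cut embedding uses the first $k$ eigenfunctions of the random walk Laplacian, whose walk has kernel $\mathbf 1\{\operatorname{dist}(x,y)\le h\}/\mu(B(x,h))$.

For small $h$, the plane is a separate component, and $\mu(B(x,h))\asymp h^{m_l}$ on $M_l$. The walk is reversible for the measure with density $\mu(B(x,h))/h^{m_l}$ with respect to $\mu$ on $M_l$. This measure is uniformly comparable to $\mu$.

Rows of two points of $M_l$ within distance $h/2$ overlap in mass $\gtrsim1$. So a constant multiple of $\sqrt{e_f}$ controls $f$ on each $M_l$ at scale $h$. The proof of Lemma A.2(1), with $r=h$, gives $\lambda_{k+1}\gtrsim h^2$.

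The indicator of the plane has zero energy. The logarithmic cutoffs of Appendix A.3 approximate the other indicators to squared error $O(\varepsilon)$, with energy $\lesssim(\varepsilon+o(1))h^2$. As in Appendix A.3, the span of the first $k$ eigenfunctions converges to $U$. □
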